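\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Ga}{\Gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\oD}{\overline D}
\newcommand{\oI}{\overline I}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title[The entropy lost by the innovations]{The Entropy Lost by the Innovations of an Independent Stationary Signal}
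\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $U^g_t=B^g_t+\int_0^t\dot u^g_s\,ds$, $t\in[0,1]$, be the records of sensors indexed by a countable group $\Ga$. The signal $u$ is $\Ga$-stationary, has finite energy per sensor, and is independent of the independent Brownian motions $B^g$. The innovation conjecture of Frost and Kailath holds for finitely many sensors, but we show that it fails on $\Z^2$ for a bounded, finitely dependent signal. We prove that for amenable $\Ga$ it always holds up to zero entropy. Hence the innovations, together with the records of an arbitrarily sparse Bernoulli set of sensors, determine all the records causally. When the observer is allowed initial information, this property characterizes the amenable groups. The proof rests on a bound for the Kolmogorov--Sinai entropy of the observations given the innovations,
$$
h(\cU|\cZ)\le\half E\int_0^1\big|E[\dot u^e_t|\cU]-E[\dot u^e_t|\cU_t]\big|^2dt .
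$$
The bound also holds for one channel observed since time $-\infty$, with an independent signal of finite power that is stationary under integer time shifts. There the constant is sharp, and the innovations can lose all but an arbitrarily small fraction of the information about the signal.
\end{abstract}
\maketitle

\section{\bf Introduction}
\noindent
Let $(\Omega,\mathcal F,P)$ be a standard probability space on which a countable group $\Ga$, with identity $e$, acts preserving $P$. Let $W=C_0([0,1],\R^d)$, with Wiener measure $\mu$ and Cameron--Martin space $H$. A \emph{field} is a family $A=(A^g,g\in\Ga)$ of random variables such that $A^g(\omega)=A^e(g^{-1}\omega)$. We write $A^F=(A^g,g\in F)$ and, for an $H$-valued field, $\|\alpha\|^2=E\int_0^1|\dot\alpha^e_t|^2dt$. All $\sigma$-fields are completed; filtrations are not made right continuous.

We are given a field $B$ of independent Brownian motions, an $H$-valued field $u$ with $\|u\|<\infty$, and an invariant $\sigma$-field $\cE$, possibly trivial, which is the initial information of the observer. \emph{Throughout the paper, $B$ is independent of $\cX=\cE\vee\sigma(u)$.} The observation and its innovation are
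$$
U^g_t=B^g_t+\int_0^t\dot u^g_s\,ds,\qquad Z^g_t=U^g_t-\hat u^g_t,\qquad \hat u^g_t=\int_0^tE[\dot u^g_s|\cU_s]\,ds,
$$
where $\cU_t=\cE\vee\sigma(U^g_s:s\le t,\,g\in\Ga)$. By L\'evy's theorem the $Z^g$ are independent $(\cU_t)$-Brownian motions. Together with $\cE$ they generate a filtration $\cZ_t\subset\cU_t$. We call this the \emph{array model}.

In the \emph{steady-state model}, $\Ga=\Z$, $\cE$ is trivial, and the index $n$ labels the time interval $[n,n+1]$. The paths are glued into one path, $U^n_t=U_{n+t}-U_n$, and $\cU_t$, $t\in\R$, is generated by the increments of $U$ before $t$. Again $dZ_t=dU_t-E[\dot u_t|\cU_t]dt$. In both models $\cU$ and $\cZ$ denote the terminal $\sigma$-fields, $\hat u$ is the filter, and $\tilde u=E[u|\cU]$ is the smoother.

P.~Frost \cite{Fr} and T.~Kailath \cite{Ka} conjectured that $\cU_t=\cZ_t$. For finitely many sensors and an independent signal of finite energy, this was proved by Allinger and Mitter \cite{AM}. For dependent signals it is false in general \cite{Ts} and true for regular diffusion models \cite{Kr,HL}. \"Ust\"unel \cite{Us}, whose paper is our starting point, showed that it is equivalent to an equality between a relative entropy and an energy. All these works concern finitely many channels started at a finite time, where the law of $U$ has a density with respect to $\mu$. With infinitely many sensors or an infinite past there is in general no such density, and the Girsanov measure used in \cite{Us} does not exist. Filters on infinite lattices are known to have phase transitions \cite{RvH}. Nam, Sly and Zhang \cite{NSZ} solved the innovation equation for the Ising model on regular trees in a range of temperatures, but we know of no result for general signals.

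We measure the gap between $\cZ$ and $\cU$ by the relative Kolmogorov--Sinai entropy $h(\cU|\cZ)$. The gap can be real: on $\Z^2$ we have $\cU\neq\cZ$ for a bounded signal that is a local function of independent spins (Proposition~\ref{plane}). Our main result, Theorem~\ref{main}, is that in every array model over an amenable group
$$
h(\cU_t|\cZ_t)=0,\qquad t\in[0,1].
$$
No regularity, mixing or Markov property of the signal is needed. For the trivial group this is the theorem of Allinger and Mitter. In general it implies that $Z$ and $U$ carry the same information per sensor about the signal. It also implies that $U$ is recovered exactly and causally from $Z$ and the records of a Bernoulli set of sensors of any positive density. Every non-amenable group carries a model, with non-trivial $\cE$, in which this recovery fails at small densities (Theorem~\ref{amen}).

The proof applies to short time intervals the inequality
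$$
h(\cU|\cZ)\le\half\|\tilde u-\hat u\|^2
$$
of Theorem~\ref{basic}, which holds in both models when $\Ga$ is amenable. In steady state the constant $\half$ is optimal. Indeed there are signals about which the observations carry an arbitrarily large information rate, while the innovations carry a bounded one (Theorem~\ref{steady}). The last section gives a dimension-free estimate for signals that are constant in time, which is the setting of stochastic localization \cite{El,EM}. We do not characterize the signals for which the exact equality $\cU=\cZ$ holds.

\section{\bf Estimation of the entropy by filtering errors}
\noindent
In this section $\Ga$ is amenable. Limits in $F$ are taken along finite sets with $|Fg\,\triangle\,F|/|F|\to0$ for all $g$; in the steady-state model these sets are intervals. Auxiliary independent fields are obtained by enlarging $\Omega$. A field $\xi$ is \emph{discrete} if $\xi^e$ takes countably many values and has finite Shannon entropy $\Ent(\xi^e)$. For a $W$-valued field $A$, let $D(A^F|\cA)$ be the expected relative entropy, with respect to $\mu^{\otimes F}$, of the conditional law of $A^F$ given $\cA$.

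\begin{definition}
For invariant $\sigma$-fields $\cA,\cB$, with $K$ ranging over the finite nonempty subsets of $\Ga$, put
$$
h(\xi|\cA)=\inf_K\frac{\Ent(\xi^K|\cA)}{|K|},\qquad \oD(A|\cA)=\sup_K\frac{D(A^K|\cA)}{|K|}.
$$
Let $h(\cB|\cA)$ be the supremum of $h(\xi|\cA)$ over the $\cB$-measurable discrete fields, or equivalently over the finite-valued ones.
\end{definition}

\noindent
Enlarging $\cA$ decreases $\Ent$ and increases $D$. Both are continuous along increasing sequences of $\sigma$-fields, by martingale convergence and the lower semicontinuity of relative entropy. Exchanging two infima, or two suprema, we see that $h(\xi|\cdot)$ and $\oD(A|\cdot)$ are also continuous along such sequences.

The next two lemmas are versions of classical facts (cf.\ \cite{WZ,Du,Fo}). We include their short proofs.

\begin{lemma}\label{local}
For every field $C$ with values in a Polish space,
\begin{align*}
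h(\xi|\cA\vee\sigma(C))&=\lim_F|F|^{-1}\Ent(\xi^F|\cA\vee\sigma(C^F)),\\
\oD(A|\cA\vee\sigma(C))&=\lim_F|F|^{-1}D(A^F|\cA\vee\sigma(C^F)).
\end{align*}
\end{lemma}
\begin{proof}
In each line one inequality follows from monotonicity. For the other, fix finite sets $K,L$ and let $F^\circ=\{g:g(K\cup L)\subset F\}$, so that $|F^\circ|/|F|\to1$. The sets $gK$, $g\in F^\circ$, cover each point of $F$ at most $|K|$ times. After adding $o(|F|)$ singletons they cover it exactly $|K|$ times. The chain rule along a fixed ordering of $F$ gives Shearer's inequalities
\begin{align*}
|K|\Ent(\xi^F|\,\cdot\,)&\le\sum_{g\in F^\circ}\Ent(\xi^{gK}|\,\cdot\,)+o(|F|),\\
|K|\,D(A^F|\,\cdot\,)&\ge\sum_{g\in F^\circ}D(A^{gK}|\,\cdot\,),
\end{align*}
where the dot stands for $\cA\vee\sigma(C^F)$. They remain true if $C^F$ is replaced by $C^{gL}$ in the term of index $g$, and then all terms of each sum are equal by stationarity. Divide by $|K||F|$, pass to the limit in $F$, let $L\uparrow\Ga$, and optimize over $K$.
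\end{proof}

\noindent
Let $\xi,\zeta$ be discrete and let $\oD(A|\cA)<\infty$. Writing the conditional mutual informations $I(\xi^F;\zeta^F|\cA)$ and $I(\xi^F;A^F|\cA)$ in two ways, we obtain
\begin{align}
h(\xi|\cA)-h(\xi|\cA\vee\sigma(\zeta))&=h(\zeta|\cA)-h(\zeta|\cA\vee\sigma(\xi)),\label{sym1}\\
h(\xi|\cA)-h(\xi|\cA\vee\sigma(A))&=\oD(A|\cA\vee\sigma(\xi))-\oD(A|\cA).\label{sym2}
\end{align}
Letting $\sigma(\zeta)$ increase to $\cB$ in \eqref{sym1} gives
\begin{equation}\label{chain}
h(\xi|\cA)\le h(\cB|\cA)+h(\xi|\cA\vee\cB).
\end{equation}

For each filtration $(\cA_t)$ used below, $\Pi_\cA\alpha$ is the field whose time derivative is $E[\dot\alpha_t|\cA_t]$. The map $\Pi_\cA$ is an orthogonal projection for $\|\cdot\|$, and $\hat u=\Pi_\cU u$.

\begin{lemma}\label{energy}
Let $A=M+\alpha$, where $M$ is a field of independent Brownian motions of a filtration $(\cG_t)$, and $\alpha$ is an adapted field with $\|\alpha\|<\infty$. Let $\cA$ be invariant and contained in every $\cG_t$. Let $\cA_t$ be generated by $\cA$ and by $A$ up to time $t$. Then
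$$
\oD(A|\cA)=\half\|\Pi_\cA\alpha\|^2 .
$$
\end{lemma}
\begin{proof}
Let $\cA^F_t$ be generated by $\cA$ and by $A^F$ up to time $t$. In this filtration $A^F$ is a finite dimensional Brownian motion plus the drift $E[\dot\alpha^F_t|\cA^F_t]$. When a drift of finite energy is adapted to the process itself, the relative entropy is half the expected energy (\cite{Fo}, \cite[Theorem 4]{Us}). Applying this conditionally on $\cA$, we get
$$
D(A^F|\cA)=\half\sum_{g\in F}E\int_0^1\big|E[\dot\alpha^g_t|\cA^F_t]\big|^2dt,
$$
with $\cA^F_{g+t}$ in place of $\cA^F_t$ in the steady-state model. Each term of the sum is at most $\|\Pi_\cA\alpha\|^2$. If $gL\subset F$, it is at least $E\int_0^1|E[\dot\alpha^e_t|\cA^L_t]|^2dt$, and this tends to $\|\Pi_\cA\alpha\|^2$ as $L\uparrow\Ga$.
\end{proof}

\noindent
We can now bound an entropy by the error made in filtering a very precise auxiliary observation.

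\begin{lemma}\label{probe}
Let $\|\alpha\|<\infty$ and let $\cA$ be invariant. Let $G$ be a field of independent Brownian motions, independent of $\cA\vee\sigma(\alpha)$. For $\rho>0$ put $Y=\sqrt\rho\,\alpha+G$, and let $\cY_t$ be generated by $\cA$ and by $Y$ up to time $t$. Then
$$
h(\cA\vee\sigma(\alpha)|\cA)\le\liminf_{\rho\to\infty}\frac\rho2\,\|\alpha-\Pi_\cY\alpha\|^2 .
$$
\end{lemma}
\begin{proof}
Let $\xi$ be finite-valued and $\cA\vee\sigma(\alpha)$-measurable. By \eqref{sym2} and Lemma~\ref{energy},
\begin{align*}
h(\xi|\cA)-h(\xi|\cA\vee\sigma(Y))&\le\oD(Y|\cA\vee\sigma(\alpha))-\oD(Y|\cA)\\
&=\frac\rho2\big(\|\alpha\|^2-\|\Pi_\cY\alpha\|^2\big)=\frac\rho2\|\alpha-\Pi_\cY\alpha\|^2 .
\end{align*}
The indicator of each value of $\xi^e$ is an $L^1$-limit of finite sums $\sum_ja_jf_j(\alpha^L)$, with $L$ finite, $a_j$ bounded and $\cA$-measurable, and $f_j\in C_b(W^L)$. Moreover $Y^L/\sqrt\rho\to\alpha^L$. So $\xi^e$ can be guessed from $\cA\vee\sigma(Y)$ with an error probability tending to zero. By Fano's inequality, $h(\xi|\cA\vee\sigma(Y))\le\Ent(\xi^e|\cA\vee\sigma(Y))\to0$.
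\end{proof}

\noindent
For $A=U$ or $A=Z$, the rate of information that $A$ carries about the signal is
$$
\oI(u;A)=\lim_F|F|^{-1}I(u;A^F|\cE)=\oD(A|\cX)-\oD(A|\cE).
$$

\begin{theorem}\label{basic}
In the steady-state model, and in the array model over an amenable group,
\begin{equation}\label{gain}
h(\cU|\cZ)\le\half\|\tilde u-\hat u\|^2 .
\end{equation}
Moreover $\oI(u;U)=\half\|u-\hat u\|^2$ and
\begin{equation}\label{loss}
\oI(u;U)-\oI(u;Z)=\half\|\hat u-\Pi_{\cX\vee\cZ}\hat u\|^2\le h(\cU|\cZ),
\end{equation}
where the projection refers to the filtration $(\cX\vee\cZ_t)$.
\end{theorem}
\begin{proof}
Since $\cU=\cZ\vee\sigma(\hat u)$, we use Lemma~\ref{probe} with $\cA=\cZ$ and $Y=\sqrt\rho\,\hat u+G$. For $0<r\le1$ put $U(r)=\sqrt r\,U+\sqrt{1-r}\,G$. This is $\sqrt r\,u$ plus a field of independent Brownian motions independent of $\cX$. The key observation is that, for $s=\rho/(1+\rho)$,
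$$
U(s)=\sqrt s\,Z+\sqrt{1-s}\,Y .
$$
Thus the innovation and the auxiliary observation reproduce the original channel at a slightly smaller signal-to-noise ratio.

Let $\cV_t$ be generated by $\cE$ and by $U(s)$ up to time $t$, and let $\hat v=\Pi_\cV u$. We have $\cV_t\subset\cY_t$. We also have $\cV_t\subset\cU_t\vee\sigma(G)$, and $G$ is independent of $\cX\vee\sigma(B)$, so $\Pi_\cV\hat u=\hat v$. Therefore
\begin{equation}\label{proj}
\|\hat u-\Pi_\cY\hat u\|^2\le\|\hat u-\hat v\|^2=\|\hat u\|^2-\|\hat v\|^2 .
\end{equation}

We recall the identity of Guo, Shamai and Verd\'u \cite{GSV}, see also \cite{Za}. If $x$ is a square integrable Cameron--Martin valued variable independent of a Wiener process $w$, and $y_r=\sqrt r\,x+w$, then $\frac d{dr}I(x;y_r)=\half E|x-E[x|y_r]|_H^2$. Equivalently, the relative entropy of the law of $y_r$, which is $\frac r2E|x|_H^2-I(x;y_r)$, has derivative $\half E|E[x|y_r]|_H^2$. Applied conditionally on $\cE$, this gives
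\begin{align*}
D(U^F|\cE)-D(U(s)^F|\cE)&=\half\int_s^1\sum_{g\in F}E\big|E[u^g|\cE\vee\sigma(U(r)^F)]\big|_H^2\,dr\\
&\le\half(1-s)|F|\,\|\tilde u\|^2,
\end{align*}
because $U(r)$ is $\cU\vee\sigma(G)$-measurable. Divide by $|F|$ and use Lemma~\ref{energy}:
$$
\|\hat u\|^2-s\|\hat v\|^2\le(1-s)\|\tilde u\|^2 .
$$
Subtracting $(1-s)\|\hat u\|^2$ and dividing by $1-s$, we find
$$
\rho\big(\|\hat u\|^2-\|\hat v\|^2\big)\le\|\tilde u\|^2-\|\hat u\|^2=\|\tilde u-\hat u\|^2 .
$$
With \eqref{proj} and Lemma~\ref{probe}, this proves \eqref{gain}.

Lemma~\ref{energy} gives $\oI(u;U)=\half\|u\|^2-\half\|\hat u\|^2=\half\|u-\hat u\|^2$. Applied to $Z=B+(u-\hat u)$, it gives $\oD(Z|\cE)=0$ and $\oI(u;Z)=\half\|\Pi_{\cX\vee\cZ}(u-\hat u)\|^2$. This projection fixes $u$, so the equality in \eqref{loss} follows. Finally take finite-valued fields $\zeta_j$ with $\sigma(\zeta_j^e)\uparrow\sigma(u^e)$. By \eqref{sym2}, used for $A=U$ and for $A=Z$,
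\begin{equation}\label{approx}
\oI(u;U)-\oI(u;Z)=\lim_j\big(h(\zeta_j|\cZ)-h(\zeta_j|\cU)\big).
\end{equation}
By \eqref{chain} the right side is at most $h(\cU|\cZ)$.
\end{proof}

\section{\bf The case of an infinite past}
\noindent
In steady state the observations carry information at half the filtering error. The innovations always retain half the smoothing error, but they may retain little more.

\begin{theorem}\label{steady}
In the steady-state model,
$$
\half\|u-\tilde u\|^2\le\oI(u;Z)\le\oI(u;U)=\half\|u-\hat u\|^2 .
$$
There is an absolute constant $C$ such that, for every $R\ge1$, some steady-state model with $d=1$ satisfies $\oI(u;Z)\le C$ and
$$
\log R-C\le h(\cU|\cZ)\le\half\|\tilde u-\hat u\|^2\le\oI(u;U)\le\log R+C .
$$
In particular the constant $\half$ in \eqref{gain} cannot be decreased.
\end{theorem}
\begin{proof}
The first assertion follows from Theorem~\ref{basic} and the identity $\|u-\hat u\|^2=\|u-\tilde u\|^2+\|\tilde u-\hat u\|^2$. Below, $C$ denotes various absolute constants.

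{\bf The signal:} Put $v=1/(1+R^2)\le\half$. Let $(\theta_n,x_n)_{n\in\Z}$ be the following Markov chain in $\R\times\{-1,1\}$. Given the past, $\theta_n$ has law $N(x_{n-1},1)$, and then $x_n$ is a sign with mean
$$
\half\sin\big(R(\theta_n-vx_{n-1})\big).
$$
The sequence $(x_n)$ is itself a two-state chain, so there is a stationary version. Set $\dot u_t=R\theta_n$ on $[n,n+1)$. Since $E\theta_n^2=2$, linear estimation of $\theta_n$ from $U_{n+t}-U_n$ gives
\begin{equation}\label{upper}
\oI(u;U)\le\half\int_0^1\frac{2R^2\,dt}{1+2R^2t}\le\log R+1 .
\end{equation}

{\bf The filter:} Put $y_n=vR(U_{n+1}-U_n)$. Given $x_{n-1}$ and $\cU_{n+1}$, the law of $\theta_n-vx_{n-1}$ is $N(y_n,v)$. Hence, with $c=\half e^{-R^2v/2}\in[\frac14,\half]$,
$$
E[x_n|\cU_{n+1}]=c\sin(Ry_n)=\tanh\ell(y_n),
$$
where the last equality defines the function $\ell$. Note that $|\ell|\le1$ and $|\ell'(y)|\ge cR|\cos Ry|$.

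Fix $n$. For $t\in[0,1]$ write $q_t=1+R^2t$, $\eta_t=R(U_{n+t}-U_n)/q_t$ and $l=\ell(y_{n-1})$. Bayes' formula gives
$$
E[x_{n-1}|\cU_{n+t}]=\tanh(l+\eta_t),\qquad E[\theta_n|\cU_{n+t}]=\eta_t+q_t^{-1}\tanh(l+\eta_t).
$$
Consequently
$$
d\eta_t=\tanh(l+\eta_t)\,\kappa(dt)+Rq_t^{-1}dZ^n_t,\qquad\eta_0=0,\quad\eta_1=y_n,
$$
where $\kappa(dt)=R^2q_t^{-2}dt$ has mass $1-v\in[\half,1]$. This equation is solved pathwise, so $y_n=\Theta(\ell(y_{n-1}),Z^n)$ with $\Theta$ smooth in its first argument, and
$$
\partial_l\Theta=\exp\Big(\int_0^1\sech^2(l+\eta_t)\,\kappa(dt)\Big)-1\ge\int_0^1\sech^2(l+\eta_t)\,\kappa(dt)>0 .
$$
We have $\sech z\ge e^{-|z|}$ and $E\eta_t^2\le2$. Jensen's inequality then gives $E\log\partial_l\Theta\ge-C$. Given $x_{n-1}$, the variable $y_n$ is Gaussian with variance $1-v$. So the law of $Ry_n$ modulo $\pi$ has a density at most $\pi^{-1}+\pi^{-1/2}$, and $E\log|\cos Ry_n|\ge-C$. It follows that
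$$
\lambda:=E\log\big|\ell'(y_0)\,\partial_l\Theta(\ell(y_0),Z^1)\big|
$$
is finite and at least $\log R-C$.

{\bf The entropy:} We use the change of variables behind Rokhlin's formula \cite{Ro}. The discrete field $\xi^n=\lfloor Ry_n/\pi+\half\rfloor$ labels the interval of monotonicity of $\ell$ that contains $y_n$. Write $\boldsymbol\xi=(\xi^0,\dots,\xi^{N-1})$ and $\mathbf Z=(Z^1,\dots,Z^N)$. Then $y_0$ is independent of $\mathbf Z$, and $\boldsymbol\xi$ is a function of $(y_0,\mathbf Z)$. For fixed $(\boldsymbol\xi,\mathbf Z)$ the map $y_0\mapsto y_N$ is smooth and injective. With $\ent$ denoting differential entropy,
\begin{align*}
\ent(y_N)\ge\ent(y_N|\boldsymbol\xi,\mathbf Z)&=\ent(y_0|\boldsymbol\xi,\mathbf Z)+N\lambda\\
&=\ent(y_0)-\Ent(\boldsymbol\xi|\mathbf Z)+N\lambda .
\end{align*}
Since $\ent(y_N)=\ent(y_0)$ is finite, $\Ent(\boldsymbol\xi|\mathbf Z)\ge N\lambda$. Lemma~\ref{local}, with the field $(Z^{n+1})$, yields
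$$
h(\cU|\cZ)\ge h(\xi|\cZ)\ge\lambda\ge\log R-C .
$$

It remains to bound $\oI(u;Z)$. With $\zeta_j$ as in \eqref{approx}, the identity \eqref{sym1} gives
$$
h(\zeta_j|\cZ)-h(\zeta_j|\cU)\ge h(\xi|\cZ)-h(\xi|\cZ\vee\sigma(\zeta_j))\ge\lambda-\Ent(\xi^0|\zeta_j^0).
$$
The last entropy tends to $\Ent(\xi^0|\theta_0)$. Given $\theta_0$, the variable $Ry_0$ is Gaussian with variance $v^2R^4\le1$, so this limit is at most $C$. Hence $\oI(u;U)-\oI(u;Z)\ge\log R-C$, and \eqref{upper} completes the proof.
\end{proof}

\section{\bf Proof of the innovation conjecture up to zero entropy}
\noindent
We turn to the array model. We first show that the conjecture cannot hold literally. The example exploits the long range order of spin synchronization in the plane, which was proved in \cite{AMMSS}; a broken symmetry is also the mechanism of \cite{RvH}.

\begin{proposition}\label{plane}
Let $\Ga=\Z^2$ with basis $e_1,e_2$, let $d=2$, and let $\cE$ be trivial. Let $(\sigma_x)$ be independent symmetric signs, and put
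$$
\dot u^x_t=4(\sigma_x\sigma_{x+e_1},\,\sigma_x\sigma_{x+e_2})\ \text{ for }t\le\half,\qquad \dot u^x_t=(\sigma_x,0)\ \text{ for }t>\half .
$$
Then $\cU_1\ne\cZ_1$.
\end{proposition}
\begin{proof}
Let $c_x=E[\sigma_0\sigma_x|\cU_{1/2}]$. We claim that $Ec_x^2\ge\half$ for all $x\ne0$. For an edge $b=\{y,z\}$ write $\sigma_b=\sigma_y\sigma_z$. The record of this edge at time $\half$ is $Y_b=2\sigma_b+N(0,\half)$. Take a large box $\Lambda$, and draw $\sigma'$ from the conditional law of the spins in $\Lambda$ given the records of its edges. This law has weights proportional to $\exp(4\sum_b\sigma'_bY_b)$, and
$$
Ec_x^2\ge E[\sigma_0\sigma_x\sigma'_0\sigma'_x]=1-2P(\sigma_0\sigma_x\ne\sigma'_0\sigma'_x).
$$
On the last event, $\sigma'_b=-\sigma_b$ on some minimal edge cut $\gamma$ separating $0$ from $x$ in $\Lambda$. Fix $\gamma$ and flip $\sigma'$ on one side of it. This shows that, given $(\sigma,Y)$, the probability of disagreement on all of $\gamma$ is at most $\min(1,Q)\le\sqrt Q$, where $Q=\exp(-8\sum_{b\in\gamma}\sigma_bY_b)$. We have $E\sqrt Q=e^{-4|\gamma|}$.

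A minimal cut is dual either to a circuit around $0$ or $x$, or to a path with both ends on the boundary of $\Lambda$. There are at most $2k3^k$ such circuits of length $k$. The paths cross a fixed lattice path from $0$ to $x$, so at most $|x|_1k3^k$ of them have length $k$, and their minimal length tends to infinity with $\Lambda$. Since $\sum_{k\ge4}2k(3e^{-4})^k<\frac14$, the claim follows.

For $0<\delta\le\half$, let $N_x$ be the first coordinate of $\delta^{-1}(U^x_{1/2+\delta}-U^x_{1/2})$. It equals $\sigma_x$ plus an independent centered noise of variance $1/\delta$. Let $T_n$ be the average of $c_xN_x$ over $n$ distinct sites $x\neq0$. Then $E[\sigma_0T_n]\ge\half$ and $ET_n^2\le1+1/(n\delta)$. Hence $E[\sigma_0|\cU_{1/2+\delta}]$ has $L^2$-norm at least $\half$. The same is true of its limit as $\delta\downarrow0$, namely $\chi=E[\sigma_0|\cU_{(1/2)+}]$.

The increments of $Z$ after time $\half$ are independent of $\cU_{(1/2)+}$. So $E[\chi|\cZ_1]=E[\sigma_0|\cZ_{1/2}]$. This vanishes, since $E[\sigma_0|\cU_{1/2}]=0$ by the symmetry $\sigma\mapsto-\sigma$. Thus $\chi$ is not $\cZ_1$-measurable.
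\end{proof}

\noindent
Here the innovations miss a global sign. The main theorem says that what they miss never has positive entropy.

\begin{theorem}\label{main}
In every array model over an amenable group, and for every $t\in[0,1]$,
$$
h(\cU_t|\cZ_t)=0 .
$$
Moreover $\oI(u;Z)=\oI(u;U)$ and $\cU_t\subset\cZ_t\vee\sigma(u)$.
\end{theorem}
\begin{proof}
Let $0\le a<b\le t$. The increments of $B$ on $[a,b]$ are independent of $\cU_a\vee\sigma(u)$. So the increments of $U$ on $[a,b]$ form an array model on that interval, with initial information $\cU_a$. Its innovation consists of the increments of $Z$. The length of the time interval plays no role in Theorem~\ref{basic}, which gives
$$
h(\cU_b|\cU_a\vee\cZ_t)\le\half\int_a^bE\big|E[\dot u^e_r|\cU_b]-E[\dot u^e_r|\cU_r]\big|^2dr .
$$
Divide $[0,t]$ into $n$ equal intervals and add these bounds. By \eqref{chain}, and since $\cU_0=\cE\subset\cZ_t$,
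$$
h(\cU_t|\cZ_t)\le\half\int_0^tE\big|E[\dot u^e_r|\cU_{(r+1/n)\wedge1}]-E[\dot u^e_r|\cU_r]\big|^2dr .
$$
The integrand is at most $E|\dot u^e_r|^2$. By reverse martingale convergence, it tends to zero at almost every $r$ for which $\cU_{r+}=\cU_r$. The spaces $L^2(\cU_{r+})\ominus L^2(\cU_r)$ are mutually orthogonal and $L^2(P)$ is separable, so $\cU_{r+}\ne\cU_r$ for at most countably many $r$. Dominated convergence gives $h(\cU_t|\cZ_t)=0$.

Now \eqref{loss} shows that $\oI(u;Z)=\oI(u;U)$ and that $\hat u$ is adapted to $(\cX\vee\cZ_t)$. So is $U=Z+\hat u$.
\end{proof}

\begin{remark}
Take $\dot u^g_t=X^g$ for all $t\ge0$, where $X$ is any square integrable field on an amenable group, and take $\cE$ trivial. Then $Z$ is the noise that drives the stochastic localization of $X$. Theorem~\ref{main} applies on every bounded time interval, and $X=\lim_{t\to\infty}U_t/t$. Approximating a finite-valued variable by $\cU_t$-measurable ones, we get $h(\sigma(X,B)|\sigma(Z))=0$. So $(X,B)$ is a zero entropy extension of the explicit Bernoulli factor $Z$.
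\end{remark}

\noindent
Zero entropy has an exact consequence that makes sense on every group. Let $S_p\subset\Ga$ contain each sensor with probability $p$, independently of the other sensors and of the model.

\begin{theorem}\label{amen}
A countable group $\Ga$ is amenable if and only if, for every array model over $\Ga$ (with arbitrary initial information $\cE$), every $p>0$ and every $t\in[0,1]$,
\begin{equation}\label{sparse}
\cU_t\subset\cZ_t\vee\sigma\big(S_p,\ (U^g_r:g\in S_p,\ r\le t)\big).
\end{equation}
\end{theorem}
\begin{proof}
{\bf Sufficiency of amenability:} We use a random order, as in \cite{Ki}. Let $\xi^g$ be a fixed finite-valued function of $(U^g_r,r\le t)$. For $J\subset\Ga$ put $\varphi(J)=\Ent(\xi^e|\cZ_t\vee\sigma(\xi^J))$, which decreases with $J$. Let $(T_g)$ be independent uniform variables on $[0,1]$, independent of the model, with $S_p=\{g:T_g<p\}$. Apply the chain rule in the order of the $T_g$ and use stationarity:
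$$
|F|^{-1}\Ent(\xi^F|\cZ_t)\ge E\varphi(\{g:T_g<T_e\})\ge p\,E\varphi(S_p\setminus\{e\}).
$$
The last inequality comes from restricting to the event $T_e<p$. The left side tends to zero by Theorem~\ref{main}. Hence $\xi^e$ is measurable for the right side of \eqref{sparse}. Varying $\xi$ and translating, we obtain \eqref{sparse}.

{\bf Necessity:} Let $\Ga$ be non-amenable. We iterate a form of the entropy increasing map of Ornstein and Weiss \cite{OW}, in the spirit of Bowen \cite{Bo}. By the theorem of Gaboriau and Lyons \cite{GL}, the free group of rank two has an essentially free action on $[0,1]^\Ga$ whose orbits lie in those of the Bernoulli shift. Pass to a free subgroup with three generators $a,b_1,b_2$, and identify each shift orbit with $\Ga$. We obtain a random free right action of this subgroup on the set $\Ga$, with $\Ga$-invariant law.

Independently on each orbit of this action, choose a labelling $o$ by $2$-adic integers, Haar distributed at one point, such that
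$$
o(ga)=o(g)+1,\qquad o(gb_1)=o(gb_2)=o(g).
$$
Let $\cE$ be generated by the action and by $o$. Say that $g$ has \emph{level} $k\ge1$ if $o(g)\equiv8^{k-1}\pmod{8^k}$. These events are disjoint and have probability $8^{-k}$. A sensor $g$ of level $k$ has two \emph{children} $c_i(g)=gb_ia^r$, $i=1,2$, where $r\in[0,8^{k+1})$ is chosen so that they have level $k+1$. Each sensor has at most $16$ parents.

The parent--child graph is a forest. Indeed, contracting the $a$-edges of the Cayley trees leaves a forest, and distinct parent--child edges project to distinct edges $\{g,gb_i\}$ of it. Call the triples $\{g,c_1(g),c_2(g)\}$ \emph{checks}. Each sensor lies in at most $17$ checks. The incidence graph of sensors and checks is also a forest, since contracting each check onto its parent $g$ gives the previous graph.

Let $\mathcal C$ be the compact group of sign configurations, on the sensors that have a level, whose product over every check is $1$. Given $\cE$, let $\sigma$ be Haar distributed on $\mathcal C$. Take $d=1$ and put
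$$
\dot u^g_t=8^{k/2}\sigma_g\quad\text{if $g$ has level $k$ and }2^{-k}<t\le2^{1-k},
$$
and $\dot u^g_t=0$ otherwise. The construction has a $\Ga$-invariant law, and $\|u\|^2=\sum_k8^{-k}4^k=1$.

At a sensor of level $k$, the sign of the increment of $U^g$ over $(2^{-k},2^{1-k}]$ differs from $\sigma_g$ with probability at most $\exp(-4^k/2)$. A spin of level $j<k$ is the product of the spins of its $2^{k-j}$ descendants of level $k$. It can therefore be guessed from $\cU_{2^{1-k}}$ with error probability at most $2^k\exp(-4^k/2)$. Hence $\sigma$ is $\cU_t$-measurable for every $t>0$, so that $\hat u=u$ and $Z=B$. The right side of \eqref{sparse} at $t=1$ is thus generated by $\cE$, $B$, $S_p$ and the spins in $S_p$.

Let $p\le1/68$. Condition on $\cE$, on the event that $e$ has a level, and root the incidence tree of $e$ at $e$. Define recursively a sensor to be \emph{blocked} if it belongs to $S_p$, or if some check directly below it has both its lower sensors blocked. Let $p_n$ be the supremum, over the sensors, of the probability of being blocked within $n$ rounds. Disjoint subtrees are independent, so
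$$
p_0=p,\qquad p_{n+1}\le p+17p_n^2 .
$$
By induction $p_n\le2p$, and $e$ is unblocked with positive probability.

In that case put $\tau_e=-1$. In each check directly below a sensor with value $-1$, give the value $-1$ to exactly one unblocked lower sensor. Give the value $1$ to all other sensors. Then $\tau\in\mathcal C$ and $\tau=1$ on $S_p$. Given $(\cE,B,S_p)$, the configurations $\sigma$ and $\sigma\tau$ have the same law. They agree on $S_p$ and differ at $e$. So $\sigma_e$ is not determined by the right side of \eqref{sparse}, although it is determined by $\cU_1$.
\end{proof}

\section{\bf A dimension-free version}
\noindent
For a signal that is constant in time, the same idea gives a finite dimensional estimate which needs no stationarity. The partition of time is replaced by an exponentially varying precision. The resulting logarithm recalls the estimates of Crippa and De Lellis \cite{CD} for Sobolev flows; we do not know whether it is optimal.

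\begin{theorem}\label{finite}
Let $X$ be a square integrable vector of $\R^n$, and let $B,G'$ be Brownian motions in $\R^n$, the three being independent. Let $Z$ be the innovation of $U_t=tX+B_t$, $t\in[0,1]$. Then, for $0<\eps<1$,
$$
I(X;Z+\eps G')\ge I(X;U)-\frac{9\,E|X-EX|^2}{\log(1/\eps)} .
$$
\end{theorem}
\begin{proof}
Write $Z'=Z+\eps G'$, $\hat X_t=E[X|\cU_t]$ and $m(t)=E|X-\hat X_t|^2$. The function $m$ is continuous and nonincreasing, and $m(0)=E|X-EX|^2$. Put $L=\log(1/\eps)$ and $\rho(t)=\eps^{-2}e^{-Lt}$, so that $\eps^2\le1/\rho\le\eps$. With another independent Brownian motion $G$, define
$$
dY_t=\sqrt{\rho(t)}\,\hat X_t\,dt+dG_t,\qquad dV_t=dZ'_t+\rho(t)^{-1/2}dY_t .
$$
Then $V$ observes $X$ in independent white noise of intensity $1+\eps^2+1/\rho$. As an observation of $X$, its path up to time $t$ is equivalent to that of $U$ up to the time
$$
s(t)=\int_0^t\frac{dr}{1+\eps^2+1/\rho(r)},\qquad\text{and}\qquad 0\le t-s(t)\le\frac2{L\rho(t)}\le\frac{2\eps}L .
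$$
By Lemma~\ref{energy} for the trivial group,
$$
I(X;U)-I(X;V)=\half\int_{s(1)}^1m(t)\,dt\le\frac{m(0)}L .
$$
Next, $I(X;V)\le I(X;Z')+I(X;Y|Z')$. Use the same lemma conditionally on $Z'$, and argue as for \eqref{proj}:
\begin{align*}
I(X;Y|Z')&\le\half\int_0^1\rho(t)\,E\big|\hat X_t-E[\hat X_t|V_r,\,r\le t]\big|^2dt\\
&=\half\int_0^1\rho(t)\big(m(s(t))-m(t)\big)\,dt .
\end{align*}
If $s(t)<r\le t$, then $t-r\le2/L$. Hence $e^{-2}\rho(r)\le\rho(t)\le\rho(r)$, and so $t-r\le2e^2/(L\rho(r))$. For fixed $r$, the integral of $\rho(t)$ over all such $t$ is therefore at most $2e^2/L$. Fubini's theorem for the measure $-dm$ gives $I(X;Y|Z')\le e^2m(0)/L$. The result follows, since $1+e^2<9$.
\end{proof}

\end{document}
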